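# A Short Proof of the Rate of Convergence of SABL Power Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In optimization, the sequentially adaptive Bayesian learning (SABL) algorithm chooses each new power so as to hold relative effective sample size at a target. Geweke and Durham found that the growth rate of power has a limit determined by the target and the dimension alone. The setting is a unique, well separated, nondegenerate interior maximum at which the initial density is continuous and positive. This paper proves their result with one application of dominated convergence and one identity. Nothing further is assumed when effective sample size is computed exactly. When it is computed from particles, the argument uses the same ergodicity premise as the original proof. A separate result dispenses with that premise when the number of particles tends to infinity first, provided that the initial density is bounded above and away from zero and the Metropolis tuning stays bounded and nondegenerate in probability.

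## 1 Introduction

SABL maximizes a function $h$ by carrying particles through distributions with densities proportional to $p_0e^{rh}$, at powers $0=r_0<r_1<r_2<\cdots$ selected as it runs. The main new theorem of Geweke and Durham (2019), hereafter GD, is their Proposition 6, which gives the limit of the growth rate $(r_\ell-r_{\ell-1})/r_{\ell-1}$.

Their proof is the only one I know. It first establishes asymptotic normality of the tempered distributions. It then expands the importance weights, disposes of a remainder, passes to Gaussian expectations and evaluates them through a Choleski transformation. Along the way it takes for granted that the powers diverge and that the growth rate has a limit.

The proof in this paper studies a single scalar function, the normalizing constant $Z(r)$. In dimension $m$, the function $r^{m/2}Z(r)$ is continuous and positive on $(0,\infty]$. Relative effective sample size is an explicit function of the growth rate, multiplied by a ratio of values of $r^{m/2}Z(r)$. Along any increasing sequence of powers that ratio tends to one, and the theorem follows.

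The ingredients are known. The asymptotics of $Z$ are Laplace's method (see Hwang 1980). Writing the relative second moment of a weight in terms of $Z$ is standard in simulated annealing (Štefankovič et al. 2009, Section 2). The closest earlier calculation is that of Lovász and Vempala (2006), applied to sequential Monte Carlo by Marion et al. (2025, Appendix D). It factors a power of $r$ out of $Z$ and obtains an inequality for log-concave targets. Geometric schedules also arise for Gaussian targets (Chopin et al. 2024), for smooth log-concave targets (Le Fay et al. 2026) and in exchange Monte Carlo at low temperature (Nagata and Watanabe 2008). The contribution here is to observe that with the exponent $m/2$ the factorization gives GD's limit with no preliminary analysis of the schedule.

Section 2 sets out the problem. Section 3 states the results and compares the two proofs. Section 4 provides two examples bearing on the interpretation of the theorem, and Section 5 concludes. Proofs are collected in Section 6. They use none of GD's propositions.

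## 2 The SABL algorithm for optimization

### 2.1 The optimization problem

Let $h$ be a real measurable function on $\Theta\subseteq\mathbb R^m$, and let $p_0$ be a probability density on $\Theta$.

**Condition 1** *(Regular mode.) There is an interior point $\theta^*$ of $\Theta$ such that*

*(a) $p_0$ is continuous and positive at $\theta^*$;*

*(b) $\sup\{h(\theta):|\theta-\theta^*|\ge\delta\}<h(\theta^*)$ for every $\delta>0$;*

*(c) $h(\theta^*+x)=h(\theta^*)+x'Hx/2+o(|x|^2)$ as $x\to0$, with $H$ negative definite.*

This is weaker than what GD assume. Part (a) follows from their Condition 5(a) and their standing Condition 3(b). Part (b) follows from their Condition 4. Interiority and part (c) follow from their Condition 5(b)–(d) and Taylor's theorem.

Put $V=h(\theta^*)-h\ge0$ and

$$Z(r)=\int_\Theta p_0(\theta)e^{-rV(\theta)}\,d\theta\qquad(r\ge0).$$

The *Boltzmann distribution* $P_r$ has density $p_0e^{-rV}/Z(r)$, and $E_r$ denotes expectation under it.

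### 2.2 The correction phase

Fix a target $\alpha=RESS^*\in(0,1)$. Up to an irrelevant constant factor, the weight function in cycle $\ell$ is $w_\ell=e^{-(r_\ell-r_{\ell-1})V}$. The *growth rate of power* is $\rho_\ell=(r_\ell-r_{\ell-1})/r_{\ell-1}$, for $\ell\ge2$.

SABL carries $n=JN$ particles, in $J$ groups of size $N$. Let $\widehat E_{\ell-1}$ denote the average over the particles that enter cycle $\ell$. The *particle sequence* chooses $r_\ell>r_{\ell-1}$ to solve

$$\frac{(\widehat E_{\ell-1}w_\ell)^2}{\widehat E_{\ell-1}(w_\ell^2)}=\alpha. \tag{1}$$

This is the rule based on GD's equation (4), with the square outside the sum as in their definition of effective sample size. If (1) has no root, set $r_\ell=r_{\ell-1}+1$ so that the sequence is always defined.

The left side of (1) estimates

$$F_\ell=\frac{(E_{r_{\ell-1}}w_\ell)^2}{E_{r_{\ell-1}}(w_\ell^2)}=\frac{Z(r_\ell)^2}{Z(r_{\ell-1})\,Z(2r_\ell-r_{\ell-1})}. \tag{2}$$

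The second equality holds because $E_re^{-sV}=Z(r+s)/Z(r)$. An *exact sequence* is an increasing sequence with $r_0=0$ and $F_\ell=\alpha$ for all $\ell\ge1$.

## 3 Rates of convergence

### 3.1 Formal conditions

GD's proposition does not mention $n$, but it cannot in general hold with $n$ fixed (Section 4.1). Their proof takes $\ell\to\infty$ and then $n\to\infty$. Accordingly, write $X_{\ell,n}\rightsquigarrow x$ if

$$\lim_{n\to\infty}\limsup_{\ell\to\infty}\Pr(|X_{\ell,n}-x|>\varepsilon)=0\quad\text{for every }\varepsilon>0.$$

In their equations (19) and (20), GD invoke ergodicity of the particles to give the two averages in (1) the same positive limits as the corresponding expectations. The next condition records that premise.

**Condition 2** *(Ergodic particles.) The probability that (1) has no root in cycle $\ell$ tends to zero in this iterated limit, and*

$$\widehat E_{\ell-1}(w_\ell^k)\big/E_{r_{\ell-1}}(w_\ell^k)\rightsquigarrow1\qquad(k=1,2).$$

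Define

$$\varphi(t)=\left[\frac{1+2t}{(1+t)^2}\right]^{m/2}=\left[1-\Big(\frac t{1+t}\Big)^2\right]^{m/2}\qquad(t\ge0)$$

and

$$\rho=\alpha^{-2/m}-1+\left[\big(\alpha^{-2/m}-1\big)\alpha^{-2/m}\right]^{1/2}. \tag{3}$$

**Proposition 1** *(Rate of convergence.) Assume Condition 1.*

*(a) For every sequence $0=r_0<r_1<r_2<\cdots$, $F_\ell/\varphi(\rho_\ell)\to1$.*

*(b) An exact sequence exists, and along any such sequence $\rho_\ell\to\rho$.*

*(c) Under Condition 2, the particle sequence satisfies $\rho_\ell\rightsquigarrow\rho$.*

**Proof.** See Section 6. ■

### 3.2 Discussion

Part (c) is GD's Proposition 6, with their order of limits. Part (b) is the same proposition with particle averages replaced by expectations.

The proof involves no limiting distribution and no expansion of the weights, and it evaluates no Gaussian integral. The constant in Laplace's method cancels in (2), which is why $H$ and $p_0$ are absent from (3). Because part (a) covers every increasing sequence, there is also no need to show first that $r_\ell\to\infty$, that $\rho_\ell$ is bounded, or that effective sample size is monotone in the power.

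Condition 2 is used only to obtain $F_\ell\rightsquigarrow\alpha$. No proof can manage with less, since by part (a) and the continuity of $\varphi$ the conclusion $\rho_\ell\rightsquigarrow\rho$ implies $F_\ell\rightsquigarrow\alpha$.

GD's Proposition 5, an input to their proof, is here a by-product. The first step in Section 6 shows that the density of $r^{1/2}(\theta-\theta^*)$ under $P_r$ converges pointwise to the $N(0,-H^{-1})$ density, and Scheffé's lemma then gives convergence in distribution.

### 3.3 The adaptive algorithm

Neither GD nor this paper derives Condition 2 from the dynamics of the particles. If $N\to\infty$ first, with $J$ fixed, no such premise is needed. This complement plays no part in Proposition 1.

Let the initial particles be independent draws from $p_0$. In cycle $\ell$, once $r_\ell$ is chosen, each group is resampled with weights $w_\ell$ by the multinomial or residual method. The particles then take Gaussian random walk Metropolis steps targeting $P_{r_\ell}$, independently given the past. The common proposal variance $\Sigma$ at each step, and the decision to stop, may depend on the entire past of the run.

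**Condition 3** *(Bounded tuning.) The density $p_0$ is bounded above and away from zero on $\Theta$. As $N\to\infty$, the number of Metropolis steps in each cycle is bounded in probability, and so are $\Sigma$ and $\Sigma^{-1}$ at each step taken.*

The requirement on $p_0$ is GD's Condition 3(b). Any cap on the number of steps meets the second requirement. When $\Theta$ is bounded, the proof shows that the third holds for the default choice of $\Sigma$, a multiple between 0.1 and 2 of the sample variance.

**Proposition 2** *(Many particles first.) Under Conditions 1 and 3, the exact sequence $r_\ell^\circ$ is unique, and the particle sequence satisfies $r_\ell\to r_\ell^\circ$ in probability as $N\to\infty$, for each $\ell$. Hence $\lim_{\ell\to\infty}\operatorname{plim}_{N\to\infty}\rho_\ell=\rho$.*

**Proof.** See Section 6. ■

The proof adapts the monotonicity and induction arguments of Beskos et al. (2016), who establish consistency of adaptive tempering under other assumptions.

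## 4 Examples

### 4.1 A fixed number of particles

Even perfect mixing does not give $\rho_\ell\to\rho$ with $n$ fixed. Let $p_0$ be uniform on the unit ball, let $h(\theta)=-|\theta|^2$, and begin each cycle with $n>1/\alpha$ fresh independent draws $\theta_i$ from $P_{r_{\ell-1}}$.

For $\ell\ge2$ put $u_i=r_{\ell-1}^{1/2}\theta_i$, so that the weights are $e^{-\rho_\ell|u_i|^2}$. The $|u_i|$ are almost surely distinct. By (6) below, the left side of (1) then decreases strictly from 1 to $1/n$ as a function of $\rho_\ell$. Thus $\rho_\ell=T(u)$, where $u=(u_1,\dots,u_n)$ and $T(cu)=c^{-2}T(u)$ for $c>0$. The set $\{T=\rho\}$ meets each ray from the origin at most once, so it is Lebesgue null.

On the event $r_1\ge a>0$, the conditional density of $u$ given the past is at most $C_ae^{-|u|^2}$, with $C_a$ independent of $\ell$. Therefore

$$\sup_{\ell\ge2}\Pr(|\rho_\ell-\rho|\le\varepsilon)\le\Pr(r_1<a)+C_a\int_{|T-\rho|\le\varepsilon}e^{-|u|^2}du.$$

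The right side is below $1/2$ when first $a$ and then $\varepsilon$ are small. So $\rho_\ell$ does not converge to $\rho$, even in probability.

### 4.2 An initial density that vanishes at the mode

GD's proposition lists only their Conditions 4 and 5, but the positivity supplied by their standing Condition 3 is needed. Take $m=1$, $\Theta=(-1,1)$, $h(\theta)=-\theta^2$ and $p_0(\theta)=3\theta^2/2$. Their Conditions 4 and 5 hold, while

$$r^{3/2}Z(r)\to\tfrac32\int_{\mathbb R} u^2e^{-u^2}du.$$

The proof of Proposition 1(b) now gives the limit (3) with 3 in place of $m=1$.

## 5 Conclusions

At a regular mode, the limiting growth rate of power is a consequence of one fact: $Z(r)$ is asymptotically a constant multiple of $r^{-m/2}$. This fact ties the growth rate to exact relative effective sample size along every increasing sequence of powers. The particles matter only through the accuracy with which they estimate that effective sample size.

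## 6 Proofs of propositions

**Proposition 1** *(Rate of convergence.) Under Condition 1: (a) $F_\ell/\varphi(\rho_\ell)\to1$ along every increasing sequence of powers; (b) an exact sequence exists, and any such sequence has $\rho_\ell\to\rho$; (c) under Condition 2, the particle sequence has $\rho_\ell\rightsquigarrow\rho$.*

**Proof.** *Step 1. The function $L(r)=r^{m/2}Z(r)$ extends to a continuous, positive and finite function on $(0,\infty]$.*

At finite $r$ this follows from dominated convergence, since $0<e^{-rV}\le1$. For the limit at infinity, Condition 1 supplies positive constants $\delta,c,C,\eta$ such that the ball $|\theta-\theta^*|<\delta$ lies in $\Theta$, with $p_0\le C$ and $V\ge c|\theta-\theta^*|^2$ inside it and $V\ge\eta$ outside it. The outside contributes at most $r^{m/2}e^{-r\eta}\to0$ to $L(r)$. The ball contributes

$$\int_{|u|<\delta\sqrt r}p_0\big(\theta^*+u/\sqrt r\big)\exp\big[-rV\big(\theta^*+u/\sqrt r\big)\big]\,du.$$

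The integrand is at most $Ce^{-c|u|^2}$ and tends pointwise to $p_0(\theta^*)e^{u'Hu/2}>0$. By dominated convergence, $L(r)$ tends to the integral of this limit, which is positive and finite.

*Step 2.* Substitute $Z(r)=r^{-m/2}L(r)$ in (2). Since $r_\ell=(1+\rho_\ell)r_{\ell-1}$ and $2r_\ell-r_{\ell-1}=(1+2\rho_\ell)r_{\ell-1}$,

$$F_\ell=\varphi(\rho_\ell)\cdot\frac{L(r_\ell)^2}{L(r_{\ell-1})\,L(2r_\ell-r_{\ell-1})}\qquad(\ell\ge2). \tag{4}$$

The increasing sequence $r_\ell$ has a limit in $(0,\infty]$, and all three arguments of $L$ tend to that limit. By Step 1 the fraction tends to 1. This proves (a). Because $\varphi\le1$, it also gives

$$F_\ell-\varphi(\rho_\ell)\to0. \tag{5}$$

*Step 3.* The function $\varphi$ is continuous and strictly decreasing. With $b=(1-\alpha^{2/m})^{1/2}$, it equals $\alpha$ when $t/(1+t)=b$, that is, at

$$t=\frac b{1-b}=\frac{b^2+b}{\alpha^{2/m}}=\rho.$$

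Along an exact sequence (5) says that $\varphi(\rho_\ell)\to\varphi(\rho)$, so $\rho_\ell\to\rho$. Such a sequence exists by the intermediate value theorem. Indeed, as a function of $r_\ell$, expression (2) is continuous, equals 1 at $r_{\ell-1}$, and is $O(r_\ell^{-m/2})$ at infinity by Step 1. This proves (b).

For (c), given $\varepsilon>0$, choose $\gamma>0$ such that $|\varphi(t)-\alpha|\le2\gamma$ implies $|t-\rho|\le\varepsilon$. Then

$$\Pr(|\rho_\ell-\rho|>\varepsilon)\le\Pr(|F_\ell-\varphi(\rho_\ell)|>\gamma)+\Pr(|F_\ell-\alpha|>\gamma).$$

For each $n$, the first term on the right vanishes as $\ell\to\infty$, because (5) holds for every realization. The second vanishes in the iterated limit by (1), (2) and Condition 2. ■

**Proposition 2** *(Many particles first.) Under Conditions 1 and 3, the exact sequence $r_\ell^\circ$ is unique, $r_\ell\to r_\ell^\circ$ in probability for each $\ell$, and $\lim_{\ell}\operatorname{plim}_{N}\rho_\ell=\rho$.*

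**Proof.** Write $\nu(g)=\int g\,d\nu$, and let $\|\cdot\|$ be the supremum norm. Two elementary facts are needed.

First, for a probability measure $\nu$ on $\Theta$ and $s>0$, let $K(s)=\log\nu(e^{-sV})$. Then $K''(s)$ is the variance of $V$ under the distribution proportional to $e^{-sV}\nu$. Hence

$$\frac d{ds}\log\frac{\nu(e^{-sV})^2}{\nu(e^{-2sV})}=2\,[K'(s)-K'(2s)]\le0, \tag{6}$$

strictly unless $V$ is $\nu$-almost surely constant. Condition 1 excludes that case for $\nu=P_r$, so the exact sequence is unique.

Second, for $a,a',c>0$ and real $x$,

$$\big|\min(1,ce^{-ax})-\min(1,ce^{-a'x})\big|\le(1+|\log c|)\,|\log(a/a')|. \tag{7}$$

To see this, put $y=ax-\log c$. Where $y>0$, the derivative of $\min(1,ce^{-ax})$ with respect to $\log a$ is $-(y+\log c)e^{-y}$. Elsewhere the function equals 1.

All limits below are in probability as $N\to\infty$. Say that a group with empirical distribution $\nu$ *represents* $P_r$ if $\nu(g)\to E_rg$ for every bounded measurable $g$. Suppose that $r_{\ell-1}\to r^\circ_{\ell-1}$ and that every group entering cycle $\ell$ represents $P_{r^\circ_{\ell-1}}$. For $\ell=1$ this is the law of large numbers. It remains to carry these properties through one cycle.

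*Correction.* Let $s^\circ=r_\ell^\circ-r_{\ell-1}^\circ$ and $0<\varepsilon<s^\circ$. At the two increments $s^\circ\pm\varepsilon$, the left side of (1) converges to limits strictly on opposite sides of $\alpha$. By continuity and (6), with probability tending to one a root exists and its increment is within $\varepsilon$ of $s^\circ$. Thus $r_\ell\to r^\circ_\ell$. By (7), $\|w_\ell-e^{-s^\circ V}\|\to0$, so in each group

$$\nu(gw_\ell)/\nu(w_\ell)\to E_{r^\circ_\ell}g.$$

*Selection.* Given the past, the resampled group average of $g$ has this ratio as its mean. Its conditional variance is at most $\|g\|^2/N$, because either method makes at most $N$ independent draws. By Chebyshev's inequality each group now represents $P_{r^\circ_\ell}$.

*Mutation.* Suppose $\nu$ represents $P_{r_\ell^\circ}$ before a step. Let $R_{r,\Sigma}g(\theta)$ be the expected value of $g$ after one Metropolis step from $\theta$. A proposal $\theta'\in\Theta$ is accepted with probability $\min(1,ce^{-rx})$, where $c=p_0(\theta')/p_0(\theta)$ and $x=V(\theta')-V(\theta)$. Other proposals are rejected. Since $|\log c|$ is bounded, (7) gives

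$$\sup_\Sigma\|R_{r_\ell,\Sigma}g-R_{r^\circ_\ell,\Sigma}g\|\to0.$$

For fixed $\Sigma$, invariance gives $\nu(R_{r^\circ_\ell,\Sigma}g)\to E_{r^\circ_\ell}g$. The Gaussian density is $L^1$-continuous in $\Sigma$, so $\Sigma\mapsto R_{r^\circ_\ell,\Sigma}g$ is continuous in supremum norm. A finite net therefore makes this convergence uniform on compact sets of positive definite matrices. By Condition 3, $\nu(R_{r_\ell,\Sigma}g)\to E_{r^\circ_\ell}g$ for the random $\Sigma$ actually used.

This quantity is the conditional mean of the new group average, whose conditional variance is again at most $\|g\|^2/N$. So a step preserves representation. If steps after stopping are regarded as leaving the particles in place, representation holds after every fixed number of steps. It therefore holds after a number that is bounded in probability. This completes the induction, and Proposition 1(b) gives the iterated limit.

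Finally, if $\Theta$ is bounded, representation before a step implies that the sample variance converges to the variance of $P_{r^\circ_\ell}$. That matrix is positive definite because $P_{r^\circ_\ell}$ has a density. The same induction thus verifies the requirement on the default $\Sigma$. ■

## References

Beskos A, Jasra A, Kantas N, Thiery A. 2016. On the convergence of adaptive sequential Monte Carlo methods. Annals of Applied Probability 26: 1111–1146.

Chopin N, Crucinio FR, Korba A. 2024. A connection between tempering and entropic mirror descent. Proceedings of the 41st International Conference on Machine Learning. arXiv:2310.11914.

Geweke J, Durham G. 2019. Sequentially adaptive Bayesian learning algorithms for inference and optimization. Journal of Econometrics 210: 4–25. Numbering here follows the version of October 2, 2017.

Hwang CR. 1980. Laplace's method revisited: weak convergence of probability measures. Annals of Probability 8: 1177–1182.

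Le Fay Y, Chopin N, Vihola M. 2026. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lovász L, Vempala S. 2006. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. Journal of Computer and System Sciences 72: 392–417.

Marion J, Mathews J, Schmidler SC. 2025. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

Nagata K, Watanabe S. 2008. Asymptotic behavior of exchange ratio in exchange Monte Carlo method. Neural Networks 21: 980–988.

Štefankovič D, Vempala S, Vigoda E. 2009. Adaptive simulated annealing: a near-optimal connection between sampling and counting. Journal of the ACM 56(3): Article 18.
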